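# THE EXACT GLIVENKO-CANTELLI THRESHOLD FOR MOVING AVERAGES OF AN I.I.D. SEQUENCE WITH FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

Let $X_t$, $t=0,\pm1,\cdots$, be independent, identically distributed random vectors in $\mathbb R^p$, with $p$ fixed. For $q=(q_1,\cdots,q_k)$, $q_\nu\in\mathbb R^p$, form the moving averages

$$Y_j(q)=\sum_{\nu=1}^k q_\nu\cdot X_{j+\nu},\qquad j=1,\cdots,n. \tag{1}$$

Put $F(x\mid q)=P\{Y_1(q)<x\}$, let $F_n^*(x\mid q)$ be the proportion of the numbers (1) which are less than $x$, and define

$$D_n(k)=\sup_q\,\sup_x\,|F_n^*(x\mid q)-F(x\mid q)|. \tag{2}$$

More generally, let $D_n^{(d)}(k)$ be the largest difference between the empirical and the true joint distribution function of $(Y_j(q^1),\cdots,Y_j(q^d))$, over all $q^1,\cdots,q^d$.

Wolfowitz [1] showed that the Glivenko-Cantelli theorem holds uniformly in the coefficients of a linear form with a fixed number of terms. He indicated extensions to dependent observations, which he needed in [2] to fit stochastic difference equations by the minimum distance method. In such problems successive forms overlap, as in (1), and the coefficients are chosen after the data have been seen. For fixed $k$ the uniform theorem is now known for every stationary ergodic sequence [3]. We determine how fast $k$ may grow with $n$.

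**THEOREM 1.** *Suppose that $E|X_1|^2<\infty$ and that $X_1$ is not almost surely constant. Let $k=k(n)$ be positive integers.*

(i) *If*

$$\frac{k\log k}{n}\to0, \tag{3}$$

*then $P\{\lim_{n\to\infty}D_n^{(d)}(k)=0\}=1$ for every fixed $d$.*

(ii) *If (3) fails, there is a $c>0$ such that $P\{D_n(k)\ge c\}\to1$ along a subsequence.*

The threshold is therefore the same for all nondegenerate laws of finite variance, whether or not they have atoms. Under (3), the empirical distribution of any fixed number of fitted linear filters approaches the true distribution for those filters, however they were fitted.

If the $n$ windows in (1) were independent, $k=o(n)$ would suffice, by the theory of Vapnik and Chervonenkis [4]. For overlapping windows the usual method is to pass to independent subsequences or blocks (see [5]). This gives $ED_n(k)=O(k/\sqrt n)$ and requires $k^2=o(n)$. We know of no better published condition for (2). A square-root restriction also appears in the work of Dirksen, Jung, and Rauhut [6] on Gaussian circulant matrices. Lee and Wei [7] treat residual empirical processes of growing order, for coefficients near the true ones.

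For second moments, nearly linear growth is known to be possible [8], and logarithmic factors are familiar from spectral estimates [9] and random Toeplitz matrices [10]. The closest result for nonquadratic statistics is that of Cherapanamjeri and Nelson [11]. They obtain uniform convergence for a Lipschitz function of randomized Hadamard transforms with Gaussian diagonals, using order $k\log^5k$ outputs.

We use the following notation. The letter $C$ denotes constants which do not depend on $n$, $k$, or $q$. Write $e(\lambda)=e^{2\pi i\lambda}$ and $|q|^2=\sum|q_\nu|^2$. When $p=1$, put $\hat q(\lambda)=\sum q_\nu e(\nu\lambda)$. For any random sequence $\xi$, let $Y_j(q,\xi)$ be (1) with $\xi$ in place of $X$, and set

$$\Delta_n(R,\xi)=\sup_{|q|\le R}\Big|\frac1n\sum_{j=1}^n\big(e^{iY_j(q,\xi)}-Ee^{iY_j(q,\xi)}\big)\Big|,\qquad \Lambda_n(\xi)=\sup_{|q|\le1}\frac1n\sum_{j=1}^n|Y_j(q,\xi)|.$$

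Then $\Lambda_n$ is a seminorm, and

$$E\Delta_n(R,\xi)\le E\Delta_n(R,\xi')+2R\,E\Lambda_n(\xi-\xi'). \tag{4}$$

All suprema can be restricted to countable sets, so they are measurable. In Lemmas 2 to 6 we assume (3), which is equivalent to $k\log 2k=o(n)$. We also take $n$ so large that $k\le n$ and $k\log2k\le n$.

We shall use McDiarmid's inequality [12]. If changing the $r$th of several independent arguments changes a function $f$ by at most $c_r$, then $P\{|f-Ef|\ge t\}\le2\exp(-2t^2/\sum c_r^2)$.

The first lemma deals with coefficients that depend on the data. It exposes Gaussian vectors in decreasing order of their coefficients, as is done in [11], and couples them one at a time in the manner of Marton [13] and Talagrand [14]. A standard normal vector in $\mathbb C^m$ is one with $2m$ independent $N(0,1)$ real coordinates, and $g\cdot w=\sum g_lw_l$.

**LEMMA 1.** *Let $g_1,\cdots,g_K$ be independent standard normal vectors in $\mathbb C^m$, and let $U\subset\mathbb C$ be finite. Let $z\in\{\pm1,\pm i\}$ and $u=(u_1,\cdots,u_K)\in U^K$ be Borel functions of $(g_1,\cdots,g_K)$, with $|u|\le R$. Then there are random vectors $g_1',\cdots,g_K'$ such that*

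$$E\sum_b|u_b|^2|g_b-g_b'|^2\le2R^2\big(1+\log(4K^2|U|)\big) \tag{5}$$

*and, for all nonrandom unit vectors $w_1,\cdots,w_K\in\mathbb C^m$,*

$$E\Big[z\exp\Big(i\,\mathrm{Re}\sum_bu_b\,g_b'\cdot w_b+\tfrac12|u|^2\Big)\Big]=Ez. \tag{6}$$

PROOF. Order the indices so that $|u_{b_1}|\ge\cdots\ge|u_{b_K}|$, breaking ties by index. Put

$$v_s=|u_{b_s}|^2,\qquad h_s=g_{b_s},\qquad \omega_s=(z,b_s,u_{b_s}).$$

Each $\omega_s$ has at most $M=4K|U|$ possible values. Let $\mathcal F_s$ be generated by $\omega_1,\cdots,\omega_s$ and $h_1,\cdots,h_{s-1}$. Let $\gamma$ be the standard normal law on $\mathbb C^m$.

Fix possible values of $\omega_1,\cdots,\omega_s$. They specify distinct nonrandom indices $b_1,\cdots,b_s$. Let $f_s$ be the conditional probability of these values given $g_{b_1},\cdots,g_{b_s}$. Let $\bar f_s$ be their conditional probability given $g_{b_1},\cdots,g_{b_{s-1}}$, and put $f_0=1$. Thus $f_s\le1$ is the joint density of $(\omega_r,h_r)_{r\le s}$ with respect to counting measure and $\gamma^{\otimes s}$. It follows that:

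- $f_s/\bar f_s$ is the conditional $\gamma$-density of $h_s$ given $\mathcal F_s$;
- $\rho_s=\bar f_s/f_{s-1}$ is the conditional probability of $\omega_s$ given $(\omega_r,h_r)_{r<s}$.

Evaluate these functions at the actual random values, where they are almost surely positive. Put $\ell_s=\log(f_s/\bar f_s)$ and $v_{K+1}=0$. Summation by parts gives

$$\sum_sv_s(\ell_s+\log\rho_s)=\sum_s(v_s-v_{s+1})\log f_s\le0.$$

Also $E(1/\rho_s)\le M$ and $\log(1/\rho_s)\le\log KM+(KM\rho_s)^{-1}$. Since $\sum v_s\le R^2$, we obtain

$$E\sum_sv_s\ell_s\le R^2(1+\log KM). \tag{7}$$

The negative part of $\ell_s$ is integrable, and $\kappa_s=E(\ell_s\mid\mathcal F_s)$ is the entropy, relative to $\gamma$, of the conditional law of $h_s$.

Talagrand's inequality [14] says that a law of entropy $\kappa$ relative to $\gamma$ can be coupled with $\gamma$ with mean square distance at most $2\kappa$. For an absolutely continuous law the optimal coupling is given by a map, and it can be chosen measurably in a parameter ([15], Theorem 9.4 and Corollary 5.22). Hence there is a function $h_s'$ of $(\omega_r,h_r)_{r\le s}$ which has law $\gamma$ given $\mathcal F_s$ and satisfies

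$$E(|h_s-h_s'|^2\mid\mathcal F_s)\le2\kappa_s.$$

Set $g'_{b_s}=h_s'$. Since $v_s$ is $\mathcal F_s$-measurable, (7) gives (5).

The factor $\exp(i\,\mathrm{Re}(u_{b_s}h_s'\cdot w_{b_s})+v_s/2)$ has conditional mean one given $\mathcal F_s$. The earlier factors and $z$ are $\mathcal F_s$-measurable. Removing the factors one at a time, from the last, gives (6). ∎

**LEMMA 2.** *Let $G_t$ be independent standard normal vectors in $\mathbb R^p$. Then $E\Delta_n(R,G)\to0$ for every $R$.*

PROOF. List the coordinates of the $G_t$ in one scalar sequence. Then $Y_j(q,G)$ is a scalar moving average of length $pk$, taken at time $pj$. It therefore suffices to treat $p=1$, provided we allow the sum in $\Delta_n$ to be restricted to a prescribed set $J\subset\{1,\cdots,n\}$, while still dividing by $n$.

Fix a positive integer $B$, and put $K=Bk$, $m=\lceil(n+k)/K\rceil$, and $N=Km$. For large $n$ we have $n+k\le N\le2n$. By unitary invariance we may take

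$$G_t=N^{-1/2}\,\mathrm{Re}\sum_{l=0}^{N-1}\zeta_l\,e(tl/N),\qquad t=1,\cdots,N,$$

with $\zeta$ standard normal in $\mathbb C^N$. Then $Y_j(q,G)=N^{-1/2}\,\mathrm{Re}\sum_l\hat q(l/N)\zeta_le(jl/N)$. Parseval's identity gives, for any numbers $c_l$,

$$\frac1n\sum_{j\in J}\Big|N^{-1/2}\sum_lc_le(jl/N)\Big|^2\le\frac2N\sum_l|c_l|^2. \tag{8}$$

For $b=0,\cdots,K-1$ let $I_b=\{l:bm\le l<(b+1)m\}$ and $g_b=(\zeta_l)_{l\in I_b}$. Put $V=\max_b|g_b|^2/m$. Since $E\exp(|g_b|^2/4)=2^m$, we have $EV\le4\log2+4m^{-1}\log K\le4$ for large $n$. For $u\in\mathbb C^K$ define

$$y_j(u)=\mathrm{Re}\sum_bu_b\,m^{-1/2}\sum_{l\in I_b}\zeta_le(jl/N).$$

Given $|q|\le R$, take $u_b=K^{-1/2}\hat q(b/K)$, so that $|u|=|q|$. Let $o_b$ be the maximum of $|\hat q(\lambda)-\hat q(b/K)|$ on $[b/K,(b+1)/K]$. By the Schwarz inequality,

$$\sum_bo_b^2\le K^{-1}\int_0^1|\hat q'|^2\le K^{-1}(2\pi kR)^2.$$

Hence (8) gives

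$$\frac1n\sum_{j\in J}|Y_j(q,G)-y_j(u)|^2\le\frac{8\pi^2R^2V}{B^2}.$$

Now round the real and imaginary parts of each $u_b$ toward zero, to multiples of $1/(B\sqrt K)$. This moves $u$ by at most $\sqrt2/B$ and does not increase $|u|$. By (8) the mean square change in the $y_j$ is at most $4V/B^2$. The rounded coordinates lie in a set $U$ with $|U|\le(2RB\sqrt K+1)^2$. Since $Ee^{iY_j(q,G)}=e^{-|q|^2/2}$, it follows that

$$E\Delta_n(R,G)\le\frac{C(R+1)}B+E\max_{u\in U^K,\ |u|\le R}|W(u)|, \tag{9}$$

where $C$ is absolute and

$$W(u)=\frac1n\sum_{j\in J}\big(e^{iy_j(u)+|u|^2/2}-1\big).$$

Choose $z\in\{\pm1,\pm i\}$ and $u$ to maximize $\mathrm{Re}\,zW(u)$. The maximum in (9) is at most $\sqrt2\,\mathrm{Re}\,zW(u)$. Apply Lemma 1 to this choice, and define $y_j'$ and $W'$ with $g_b'$ in place of $g_b$. Applying (6) for each $j$ gives $E[zW'(u)]=0$. By (8) and (5),

$$E\,\frac1n\sum_{j\in J}|y_j(u)-y_j'(u)|^2\le\frac2m\,E\sum_b|u_b|^2|g_b-g_b'|^2\le\frac{4R^2\big(1+\log(4K^2|U|)\big)}m .$$

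For fixed $B$ and $R$ the right side is $O(n^{-1}k\log2k)$, which tends to zero. Therefore $E|W(u)-W'(u)|\to0$, and the last term of (9) tends to zero. Finally let $B\to\infty$. ∎

**LEMMA 3.** *Let $\xi_t$ be independent real variables with mean zero and finite variances. Then, with an absolute constant $C$,*

$$E\Lambda_n(\xi)\le C\Big(\frac1n\sum_{t=1}^{n+k}E\xi_t^2\Big)^{1/2}. \tag{10}$$

*For vectors in $\mathbb R^p$ the same holds with $C\sqrt p$ in place of $C$.*

PROOF. The vector case follows by adding over coordinates. In the scalar case put $\xi_t=0$ outside $[1,n+k]$. By symmetrization, $E\Lambda_n(\xi)\le2E\Lambda_n(\varepsilon\xi)$, where the $\varepsilon_t$ are independent random signs.

Cover $[1,n+k]$ by $M=\lceil n/k\rceil+1\le3n/k$ consecutive blocks of length $k$. With sums taken over the $r$th block, define

$$V_r=\sum\xi_t^2,\qquad T_r(\lambda)=V_r^{-1/2}\sum\varepsilon_t\xi_te(t\lambda),$$

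and put $T_r=0$ if $V_r=0$. The contribution of the $r$th block to $Y_j(q,\varepsilon\xi)$ is nonzero for fewer than $2k$ integers $j$. The sum of its squares over all $j$ is $V_r\int_0^1|\hat q|^2|T_r|^2$. Two applications of the Schwarz inequality give

$$n\Lambda_n(\varepsilon\xi)\le\sup_{|q|\le1}\sum_r\Big(2kV_r\int_0^1|\hat q|^2|T_r|^2\Big)^{1/2}\le\Big(2k\sum_rV_r\Big)^{1/2}\Big(\max_\lambda\sum_r|T_r(\lambda)|^2\Big)^{1/2}. \tag{11}$$

The function $\sum_r|T_r|^2$ is a nonnegative trigonometric polynomial of degree less than $k$. By Bernstein's inequality for the derivative, its maximum is at most twice its maximum over $7k$ equally spaced points.

Given $\xi$, the $T_r(\lambda)$ are independent. Each has the form $\sum\varepsilon_tc_t$ with $c_t\in\mathbb R^2$ and $\sum|c_t|^2\le1$. If $g$ is standard normal in $\mathbb R^2$, then

$$E_\varepsilon e^{|T_r|^2/4}=E_gE_\varepsilon e^{g\cdot T_r/\sqrt2}\le E_g\,e^{\sum(g\cdot c_t)^2/4}\le\sqrt2 .$$

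By Jensen's inequality, and because $M\ge\log2k$,

$$E\max_\lambda\sum_r|T_r(\lambda)|^2\le8\big(\log7k+M\log\sqrt2\big)\le CM.$$

Taking expectations in (11) and using the Schwarz inequality once more proves (10). ∎

We now pass from the normal law to a general one.

**LEMMA 4.** *If $EX_1=0$ and $E|X_1|^2<\infty$, then $E\Delta_n(R,X)\to0$ for every $R$.*

PROOF. We can approximate $X_t$ in mean square by a function of $X_t$ with mean zero and finitely many values. By (4) and Lemma 3, we may therefore assume that $X_t$ takes values $x_1,\cdots,x_r$, not all zero, with positive probabilities $\rho_1,\cdots,\rho_r$.

Let $\gamma$ be the standard normal law on $\mathbb R^p$. Divide $\mathbb R^p$ into shells $S_1,\cdots,S_r$ centered at the origin, with $\gamma(S_a)=\rho_a$. Let $A$ be the largest $\ell^1$-norm of the $x_a$, and put

$$f_a(g)=\frac12\Big(1+\frac{x_a\cdot\operatorname{sgn}g}{A}\Big)+\frac{1_{S_a}(g)}{2\rho_a},$$

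where the sign is taken coordinatewise. Each $f_a$ is a probability density with respect to $\gamma$, and $\sum\rho_af_a=1$. We can thus form independent pairs $(X_t,G_t)$ in which $G_t$ is standard normal and has conditional density $f_a$ when $X_t=x_a$. Moreover

$$E(G_t\mid X_t)=cX_t,\qquad c=\frac{1}{A\sqrt{2\pi}}. \tag{12}$$

The $f_a$ are linearly independent. Indeed, if $\sum\lambda_af_a=0$, integration gives $\sum\lambda_a=0$. The even part of the relation then reads $\sum\lambda_a1_{S_a}/\rho_a=0$, so every $\lambda_a$ vanishes. Consequently the conditional characteristic functions $\varphi_a(\theta)=\int e^{i\theta\cdot g}f_a\,d\gamma$ are linearly independent. Choose $\theta_1,\cdots,\theta_r$ for which the matrix $(\varphi_a(\theta_b))$ is invertible.

By (12) and Taylor's formula, $|e^{i\alpha\cdot x_a}-\varphi_a(\alpha/c)|\le C|\alpha|^2$ for all $\alpha\in\mathbb R^p$. Solving a linear system, we find numbers $\beta_b(\alpha)$ such that

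$$e^{i\alpha\cdot x_a}=\varphi_a(\alpha/c)+\sum_b\beta_b(\alpha)\varphi_a(\theta_b)\quad\text{for all }a,\qquad \sum_b|\beta_b(\alpha)|\le C|\alpha|^2 .$$

Let $\mu_\alpha$ be the complex measure $\delta_{\alpha/c}+\sum_b\beta_b(\alpha)\delta_{\theta_b}$. For a constant $C_1$ depending only on the law of $X_t$,

$$e^{i\alpha\cdot X_t}=E\Big[\int e^{i\theta\cdot G_t}\,d\mu_\alpha(\theta)\,\Big|\,X_t\Big],\qquad\|\mu_\alpha\|\le1+C_1|\alpha|^2,\qquad\int|\theta|^2\,d|\mu_\alpha|\le C_1|\alpha|^2 .$$

Put $\mu_q=\mu_{q_1}\otimes\cdots\otimes\mu_{q_k}$. Given the whole sequence $X$, the $G_t$ are independent. Hence, for every $j$,

$$e^{iY_j(q,X)}=E\Big[\int e^{iY_j(q',G)}\,d\mu_q(q')\,\Big|\,X\Big]. \tag{13}$$

The measure $\mu_q$ does not depend on $j$. For $|q|\le R$ it satisfies bounds that do not depend on $k$:

$$\|\mu_q\|\le e^{C_1R^2},\qquad\int|q'|^2\,d|\mu_q|\le C_1R^2e^{C_1R^2}.$$

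Subtract expectations in (13), average over $j$, and split the integral at $|q'|=R'$. This gives

$$\Delta_n(R,X)\le e^{C_1R^2}\Big(E[\Delta_n(R',G)\mid X]+\frac{2C_1R^2}{R'^2}\Big).$$

Take expectations, apply Lemma 2, and let $R'\to\infty$. ∎

Characteristic functions on bounded sets do not control the jumps of a distribution function. For this reason we treat a few coefficients separately. Fix positive integers $\ell$ and $d$. Let $\mathcal S$ be the class of intersections of at most $d$ open or closed half-spaces of $(\mathbb R^p)^\ell$, together with the empty set and the whole space. For a set $H\subset\{1,\cdots,k\}$ of $\ell$ lags, write $X_{j+H}=(X_{j+\nu})_{\nu\in H}$.

The class $\mathcal S$ has finite Vapnik-Chervonenkis dimension. We use two consequences ([16], Sections 2.6 and 2.14). First, $\mathcal S$ is totally bounded in $L^1$ of any probability law. Second, for a bounded Borel function $w$ and $N$ independent, identically distributed observations, the expected supremum over $S\in\mathcal S$ of the absolute centered sum of $w1_S$ is $O(\sqrt N)$.

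**LEMMA 5.** *For every bounded real Borel function $w$ on $(\mathbb R^p)^\ell$,*

$$E\sup_{H,\ S\in\mathcal S}\Big|\frac1n\sum_{j=1}^n(w1_S)(X_{j+H})-E(w1_S)(X_H)\Big|\to0 .$$

PROOF. Fix $H$. Each translate of $H$ meets fewer than $\ell^2$ others. So $\{1,\cdots,n\}$ splits into at most $\ell^2$ classes, within each of which the $X_{j+H}$ are independent and identically distributed. The supremum over $S$ therefore has mean $O(n^{-1/2})$, uniformly in $H$.

This supremum depends on at most $\ell n$ of the $X_t$, and each changes it by at most $2\ell\sup|w|/n$. McDiarmid's inequality and a union bound over the at most $k^\ell$ sets $H$ show that the expectation in the lemma is $O((n^{-1}\log2k)^{1/2})$. ∎

**LEMMA 6.** *Suppose that $EX_1=0$ and $E|X_1|^2<\infty$. Fix continuous functions $\chi_1,\cdots,\chi_d$ from $\mathbb R$ to $[0,1]$, and put*

$$\psi_j=1_S(X_{j+H})\prod_{a=1}^d\chi_a(Y_j(b^a)).$$

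*Then $E\sup|n^{-1}\sum_{j=1}^n(\psi_j-E\psi_j)|\to0$. The supremum is over all sets $H$ of $\ell$ lags, all $S\in\mathcal S$, and all coefficient vectors with $|b^a|\le1$.*

PROOF. Let $\epsilon>0$. Real trigonometric polynomials, with arbitrary frequencies, are dense in $L^1$ of the law of $X_H$. This law does not depend on $H$. By total boundedness there is a finite list of such polynomials which contains, for every $S\in\mathcal S$, a $T$ with $E|1_S-T|(X_H)\le\epsilon$. Now

$$|1_S-T|=|T|+1_S\,(|1-T|-|T|).$$

By Lemma 5 the empirical mean of $|1_S-T|$ is at most $\epsilon$ plus an error whose supremum over $H$ and $S$ tends to zero in mean. Thus replacing $1_S$ by $T$ changes the expected supremum by at most $2\epsilon+o(1)$.

Next let $M>1$. Extend the restriction of $\chi_a$ to $[-M,M]$ to a continuous periodic function with values in $[0,1]$. A suitable Fejér mean $\tilde\chi_a$ has values in $[0,1]$ and satisfies $|\chi_a(y)-\tilde\chi_a(y)|\le(1+|y|)/M$ for all $y$. Replacing each $\chi_a$ by $\tilde\chi_a$ changes the expected supremum by at most

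$$\frac{2d}{M}\,\max_T\sup|T|\;\big(1+E\Lambda_n(X)\big).$$

By Lemma 3 this is less than $\epsilon$ for a large $M$ which does not depend on $n$.

After these replacements, $\psi_j$ is a linear combination of exponentials $e^{iY_j(q)}$. Both $|q|$ and the sum of the absolute values of the coefficients are bounded independently of $n$, $H$, $S$, and the $b^a$. Lemma 4 completes the proof. ∎

We record a concentration inequality, valid for any $k\le n$. The relevant $X_t$ lie in at most $3n/k$ consecutive blocks of length $k$, and each block enters fewer than $2k$ windows. McDiarmid's inequality gives

$$P\{|D_n^{(d)}(k)-ED_n^{(d)}(k)|\ge t\}\le2\exp\Big(-\frac{t^2n}{6k}\Big). \tag{14}$$

**LEMMA 7.** *Let $p=1$, $EX_1=0$, and $EX_1^2=1$. There is an absolute constant $c_0\in(0,1)$ such that, with $m=\lfloor c_0\log k\rfloor$,*

$$\liminf_{k\to\infty}ED_{mk}(k)\ge\tfrac13 .$$

PROOF. Let $\Xi$ consist of $\lfloor\sqrt k\rfloor$ points of $[1/8,3/8]$ at mutual distance at least $1/(4\sqrt k)$. For $\lambda\in\Xi$ put

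$$W_\lambda(t)=(2/k)^{1/2}\sum_{1\le\nu\le kt}X_\nu e(\nu\lambda),\qquad0\le t\le1 .$$

Let $\lambda\ne\lambda'$ be any points of $\Xi$, depending on $k$. The partial sums of $e(\nu\alpha)$ are $O(\sqrt k)$ for $\alpha=2\lambda,\ 2\lambda',\ \lambda\pm\lambda'$. Hence the covariances of $(W_\lambda,W_{\lambda'})$ converge to those of two independent standard planar Brownian motions. Lindeberg's condition holds because the coefficients are $O(k^{-1/2})$. By the invariance principle for triangular arrays [17], the pair converges in law to these Brownian motions.

Let $A_\lambda=\{\sup_t|W_\lambda(t)|\le1/10\}$, and let $\beta\in(0,1)$ be the corresponding Brownian probability. Since $\lambda$ and $\lambda'$ were arbitrary, we have, uniformly,

$$P(A_\lambda)=\beta+o(1),\qquad P(A_\lambda\cap A_{\lambda'})=\beta^2+o(1).$$

Choose $c_0$ with $c_0\log(1/\beta)<1/2$. Let $\mathcal N$ count the $\lambda\in\Xi$ for which the event $A_\lambda$ occurs in each of the $m+1$ blocks $(X_{rk+1},\cdots,X_{rk+k})$, $r=0,\cdots,m$. The blocks are independent, so

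$$E\mathcal N\ge|\Xi|(\beta-o(1))^{m+1}\to\infty,\qquad E\mathcal N^2\le E\mathcal N+|\Xi|^2(\beta^2+o(1))^{m+1}.$$

Consequently $P\{\mathcal N>0\}\ge(E\mathcal N)^2/E\mathcal N^2\ge e^{-o(m)}$.

Suppose that $\lambda$ is counted by $\mathcal N$, and take $q_\nu=(2/k)^{1/2}\cos2\pi\nu\lambda$. Each window consists of a final segment of one block and an initial segment of the next. Hence $|Y_j(q)|\le3/10$ for every $j\le mk$. On the other hand, $F(x\mid q)$ converges uniformly to the standard normal distribution function $\Phi(x)$, and $1-\Phi(3/10)>1/3$. Thus

$$P\{D_{mk}(k)\ge1/3\}\ge e^{-o(m)}.$$

If $ED_{mk}(k)\le1/3-t$ for some $t>0$ and infinitely many $k$, this would contradict (14). ∎

PROOF OF THEOREM 1. Translating the $X_t$ and passing to the affine hull of their support does not change $D_n^{(d)}(k)$. So assume that $EX_1=0$ and that the covariance matrix is nonsingular.

(i) For a real variable $Z$, let $Q(Z;h)=\sup_xP\{x\le Z\le x+h\}$. The Kolmogorov-Rogozin inequality ([18], Chapter III) states that, for independent $Z_\nu$ and $0<h_\nu\le h$,

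$$Q\Big(\sum Z_\nu;h\Big)\le Ch\Big(\sum h_\nu^2\,\big(1-Q(Z_\nu;h_\nu)\big)\Big)^{-1/2}. \tag{15}$$

There is a $c\in(0,1)$ such that $Q(v\cdot X_1;c)\le1-c$ for every unit vector $v$. Otherwise compactness would give a unit vector $v$ with $v\cdot X_1$ constant. Taking $h_\nu=\min(c|q_\nu|,h)$ in (15), for the nonzero $q_\nu$, we obtain

$$Q(Y_1(q);h)\le C_0\Big(\sum_\nu\min\big(1,|q_\nu|^2/h^2\big)\Big)^{-1/2}. \tag{16}$$

Fix $\eta\in(0,1)$ and let $L=\lceil\eta^{-2}\rceil$. Given $q$, let $H$ consist of the $L$ lags with the largest $|q_\nu|$, or of all lags if $k\le L$. Let $\sigma$ be the norm of the remaining coefficients. Write

$$Y_j(q)=U_j+\sigma T_j ,$$

where $U_j$ is the sum over $H$ and $T_j=Y_j(b)$ with $|b|\le1$. If $\sigma=0$, take $b=0$.

Suppose that $\sigma>0$. Either $L$ of the $|q_\nu|$ are at least $4\eta\sigma$, or all those outside $H$ are less than $4\eta\sigma$. In both cases the sum in (16), with $h=4\eta\sigma$, is at least $1/(16\eta^2)$. Therefore

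$$Q(Y_1(q);4\eta\sigma)\le4C_0\eta . \tag{17}$$

For integers $|l|\le L$ let $\chi_l(y)=\max(0,\,1-|y/\eta-l|)$. These functions have sum at most one, with equality when $|y|\le1/\eta$. For a real $x$ define

$$f_j^-=\sum_l1\{U_j+\sigma(l+1)\eta<x\}\,\chi_l(T_j),\qquad f_j^+=1-\sum_l1\{U_j+\sigma(l-1)\eta\ge x\}\,\chi_l(T_j).$$

Since $\chi_l(T_j)>0$ implies $|T_j-l\eta|<\eta$, we have

$$0\le f_j^-\le1\{Y_j(q)<x\}\le f_j^+\le1 .$$

The two bounds agree if $|T_j|\le1/\eta$ and either $\sigma=0$ or $|Y_j(q)-x|>2\eta\sigma$. By (17) and Markov's inequality,

$$E(f_j^+-f_j^-)\le\eta E|T_j|+4C_0\eta\le C\eta, \tag{18}$$

where $C$ depends only on the law of $X_1$.

Make this construction for each of $(q^1,x_1),\cdots,(q^d,x_d)$. The product of the $d$ indicators lies between the product of the lower bounds and the product of the upper bounds. By (18), the expectations of these two products differ by at most $Cd\eta$.

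Each product expands into at most $(2L+2)^d$ terms. Up to sign, each term is of the kind treated in Lemma 6, with $H$ the union of the $d$ sets of lags. Here $\ell\le dL$, and the continuous factors come from a finite list depending only on $\eta$. Lemma 6 therefore gives $\limsup ED_n^{(d)}(k)\le Cd\eta$. Since $\eta$ was arbitrary, $ED_n^{(d)}(k)\to0$.

Condition (3) implies $k\log n=o(n)$, as one sees by treating $k\le\sqrt n$ and $k>\sqrt n$ separately. The right side of (14) is thus summable in $n$ for every $t>0$. The Borel-Cantelli lemma proves (i).

(ii) By using only one coordinate and rescaling, we may assume that $p=1$ and $EX_1^2=1$. For $n'\le n$ we have

$$nED_n(k)\ge n'ED_{n'}(k)-k. \tag{19}$$

To see this, condition on the $X_t$ with $t\le n'+k$ and apply Jensen's inequality to the supremum. The centered indicators with $j\le n'$ are unchanged. Those with $j\ge n'+k$ have conditional mean zero. Fewer than $k$ remain, and each is bounded by one.

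Suppose now that $k\log k\ge c_1n$ along a subsequence, where $0<c_1\le1/2$. Let $k'$ be the largest integer not exceeding $k$ with $k'\log k'\le n$. For large $n$ in the subsequence, $c_1n\le k'\log k'\le n$. Apply (19) and Lemma 7 to $k'$, with $n'=k'\lfloor c_0\log k'\rfloor$. For large $n$ this gives

$$ED_n(k')\ge\frac{n'/4-k'}{n}\ge\frac{c_0c_1}5 .$$

Since $n/k'\to\infty$, (14) shows that $P\{D_n(k')\ge c_0c_1/10\}\to1$. Finally $D_n(k)\ge D_n(k')$. ∎

The proof rests on four points.

A) A filter of length $k$ distinguishes about $k$ frequency bands, each containing about $n/k$ random coordinates. Naming a band costs about $\log k$ in information. Lemma 1 weights this cost by the variance that the filter assigns to the band. The weights have bounded sum, so only one logarithm is paid.

B) For a law with finitely many values, identity (13) expresses the empirical characteristic function through the Gaussian one, at a cost independent of $k$. Lemma 3 extends the conclusion to all laws of finite variance. It needs no higher moment because each block is normalized by its own sum of squares.

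C) After a bounded number of the largest coefficients are set aside, the whole form has small concentration on the scale of those that remain. This takes care of atoms. Separating the large coefficients and bounding an indicator from both sides are standard devices in the study of threshold functions; see [19].

D) When $n/k$ is a small multiple of $\log k$, some frequency behaves atypically throughout the record, and a cosine filter detects it.

We close with an extension, examples, and the limits of the method.

a) *Dependent sequences.* Wolfowitz remarked that, for a fixed number of terms, independence can be replaced by stationarity and metric transitivity. For growing $k$, the sufficiency of (3) extends to sequences which are near-epoch dependent, a notion going back to Ibragimov [20], provided their linear forms are uniformly continuous in law.

Let $\zeta_t$ be independent and identically distributed. Let $Z_t=\Psi(\cdots,\zeta_{t-1},\zeta_t,\zeta_{t+1},\cdots)$ be real, with finite variance. Put

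$$Z_t^L=E(Z_t\mid\zeta_{t-L},\cdots,\zeta_{t+L}),\qquad v(L)^2=E(Z_0-Z_0^L)^2 .$$

**THEOREM 2.** *Suppose that $\sum_{L\ge1}L^{-1/2}v(L)<\infty$ and that (3) holds. Then $E\Delta_n(R,Z)\to0$ for every $R$. If also*

$$\lim_{h\to0}\ \sup_k\ \sup_{|q|=1}Q(Y_1(q,Z);h)=0, \tag{20}$$

*then, for the sequence $Z$, $ED_n^{(d)}(k)\to0$ for every fixed $d$.*

PROOF. Assume that $EZ_0=0$. Suppose that each $\xi_t$ is a square-integrable function of $\zeta_{t-L},\cdots,\zeta_{t+L}$ with mean zero. Splitting the indices modulo $2L+1$ and applying Lemma 3 to each class gives

$$E\Lambda_n(\xi)\le C(2L+1)^{1/2}\Big(\frac1n\sum_{t=1}^{n+k}E\xi_t^2\Big)^{1/2}. \tag{21}$$

Apply this to the differences $Z^{2^{s+1}}-Z^{2^s}$, whose terms have mean square at most $v(2^s)^2$. For $L=2^{s_0}$ we obtain

$$E\Lambda_n(Z-Z^L)\le C\sum_{s\ge s_0}2^{s/2}v(2^s).$$

The series converges by the hypothesis, since $v$ is nonincreasing. Thus the left side tends to zero as $L\to\infty$, uniformly in large $n$. Together with (21) for $Z^L$, this also shows that $E\Lambda_n(Z)$ is bounded.

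Fix $L$ and an integer $B>2L$. Put $Z_t'=Z_t^L$ if $[t-L,t+L]$ lies in one of the blocks $[rB+1,rB+B]$, and $Z_t'=0$ otherwise. The omitted indices have density $2L/B$, so (21) gives

$$\limsup_{n\to\infty}E\Lambda_n(Z^L-Z')\le CL/\sqrt B.$$

The vectors $X_r=(Z'_{rB+1},\cdots,Z'_{rB+B})$ are independent and identically distributed, with mean zero. As $j$ runs through one residue class modulo $B$, the $Y_j(q,Z')$ are moving averages of these vectors, of length at most $k+1$ and with coefficient norm $|q|$. Lemma 4, with $p=B$, shows that $E\Delta_n(R,Z')\to0$. Now use (4), and let first $B$ and then $L$ tend to infinity. This proves the first assertion.

Without the factor $1_S$, the proof of Lemma 6 uses only the first assertion and the boundedness of $E\Lambda_n$. So that case of the lemma holds for $Z$. Repeat the construction of $f_j^\pm$ with $H$ empty, $U_j=0$, and $\sigma=|q|$. Condition (20) replaces (17), and $E|T_j|\le E\Lambda_n(Z)$. Hence $E(f_j^+-f_j^-)\to0$ uniformly as $\eta\to0$. The expansion of the products then gives $ED_n^{(d)}(k)\to0$ as before. ∎

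b) *Stochastic difference equations.* Theorem 2 applies to the stationary solution of

$$Z_t=\phi(Z_{t-1})+\zeta_t,$$

where $\phi$ is any function with Lipschitz constant less than one and $\zeta_t$ has a density and finite variance. Here $v(L)$ decreases geometrically.

To verify (20), let $\kappa_t(h)$ be the concentration function of $Z_t$ given all the other terms. By the Markov property it depends only on $Z_{t-1}$ and $Z_{t+1}$. Since $(Z_{t-1},Z_t,Z_{t+1})$ has a density, $E\kappa_0(h)\to0$ as $h\to0$. Given $\epsilon>0$, choose $c\le1$ with $P\{\kappa_0(c)>1/2\}\le\epsilon$. Let $|q|=1$ and $\tau>0$.

If some $|q_\nu|\ge\tau$, then $Q(Y_0(q,Z);h)\le E\kappa_0(h/\tau)$. Otherwise, choose the parity of $\nu$ which carries at least half of $\sum q_\nu^2$, and condition on all terms of the other parity. The remaining terms are then independent. With probability at least $1-2\epsilon$, those with $\kappa_\nu(c)\le1/2$ carry at least a quarter of $\sum q_\nu^2$. Inequality (15), with $h_\nu=c|q_\nu|$, gives $Q(Y_0(q,Z);\tau)\le2\epsilon+C\tau/c$. Choosing $\epsilon$, then $\tau$, and then $h\le\tau$ sufficiently small proves (20).

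Theorem 2 also applies to stationary autoregressive moving average sequences whose two polynomials have no zero on the unit circle, provided the innovations are independent and identically distributed with a continuous law of finite variance. Again $v(L)$ decreases geometrically. For $|q|=1$ we have $Y_0(q,Z)=\sum a_t\zeta_t$, with $\sum a_t^2$ bounded away from zero. If some $|a_t|\ge\tau$, the concentration at width $h$ is at most $Q(\zeta_0;h/\tau)$. Otherwise (16), applied to partial sums, bounds the concentration at width $\tau$ by $C\tau$. This gives (20).

c) *What remains open.* The proof identifies the threshold but does not give the rate at which $D_n(k)$ tends to zero. We have proved the necessity of (3) only for independent, identically distributed sequences. We do not know whether (3) suffices when the variance is infinite.
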